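# Shadow prices in contiguous territory division

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the division of a polygonal territory with connected interior among $n$ agents with continuous utility densities. Carlsson, Carlsson and Devulapalli showed that shadow prices determine an optimal partition in two problems: maximizing total utility under mass constraints, and maximizing the smallest utility when all utilities have one sign. Their sub-regions can be disconnected, and there is no bound on the length of the boundaries. We extend both theorems to connected sub-regions and determine how much boundary this takes. For every $h\in(0,1]$ we construct a partition into connected polygons with boundary length $O(\sqrt n+\min\{n,h^{-2}\}/h)$. It meets the mass constraints of the first problem exactly, and apart from an arbitrarily small mass, each sub-region lies within distance $h$ of the cell defined by the shadow prices. We also prove a matching lower bound. For 1-Lipschitz utilities and a boundary budget $L\ge C\sqrt n$, the worst-case loss of total utility is $\Theta(\min\{n/L,L^{-1/3}\})$. For equal masses it is $\Theta(\min\{n/L,n^{-1/2}\})$. The first formula also gives the worst-case relative loss in the max-min problem, for positive utilities with 1-Lipschitz logarithms. The constants depend only on the territory.

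## 1 Introduction

Districting, facility planning and land division all require a territory to be split among several agents in a balanced way. Let $R$ be a compact polygonal region, possibly with holes, which is the closure of its connected interior. Let $f$ be a probability density on $R$, and let $u_1,\dots,u_n$, with $n\ge2$, be continuous utility densities. Agent $i$ values the sub-region $R_i$ at
$$U_i=\iint_{R_i}f(x)u_i(x)\,dA .$$
Given positive masses $q_i$ that sum to one, the first problem that we study is
$$\underset{R_1,\dots,R_n}{\text{maximize}}\ \sum_{i=1}^nU_i\qquad\text{s.t.}\qquad\iint_{R_i}f(x)\,dA=q_i\quad\forall i, \tag{1}$$
and the second is
$$\underset{R_1,\dots,R_n}{\text{maximize}}\ \min_iU_i . \tag{2}$$
In both, the $R_i$ must partition $R$.

The main theorems of Carlsson, Carlsson and Devulapalli [8] say that each problem is solved by a vector $\lambda^*$ of shadow prices. A point goes to an agent who maximizes $u_i-\lambda_i^*$ in (1), or $\lambda_i^*u_i$ in (2). The boundaries therefore lie on level sets of $u_i-u_j$ or $u_i/u_j$. As Section 8 of [8] observes, these sub-regions may be disconnected, which districting rules often forbid. The remedy proposed there is a distance penalty, which changes the objective.

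In this paper we keep the objective and the prices, and require every sub-region to be connected and the total boundary length to be at most $L$. We show that the price cells can still be followed to within a distance of order $\min\{n/L,L^{-1/3}\}$, apart from an arbitrarily small mass. We also show that the resulting loss is optimal in both $n$ and $L$. For all $L\ge C\sqrt n$, the worst-case losses are as follows.

| Problem | Assumptions | Order of worst-case loss |
|---|---|---|
| (1) | $u_i$ 1-Lipschitz | $\min\{n/L,\ L^{-1/3}\}$ |
| (1), equal masses | $u_i$ 1-Lipschitz | $\min\{n/L,\ n^{-1/2}\}$ |
| (1) | $u_i$ and $\nabla u_i$ 1-Lipschitz on $\mathbb R^2$, $f$ bounded by a fixed large constant | $\min\{n/L,\ L^{-1/3}\}^2$ |
| (2), relative loss | $u_i>0$, $\log u_i$ 1-Lipschitz | $\min\{n/L,\ L^{-1/3}\}$ |

Without contiguity, the loss in the first row would be $O(1/L)$. Thus contiguity costs a factor of order $n$ when the budget is large, yet the loss never exceeds $O(L^{-1/3})$, however many agents there are.

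Section 3 extends the two theorems of [8], for any concave modulus of continuity. Section 4 gives the construction behind them, and Section 5 proves the lower bounds.

### Related work

Price descriptions of optimal partitions for particular utilities appear in [2, 3], and the max-min problem goes back to [11]. None of these controls contiguity for general utilities. Hill [13] and Beck [4] obtained fair divisions of land into connected pieces. The qualitative principle that thin corridors can connect pieces at little cost belongs to that line of work, and we do not claim it. For a single set, Dayrens, Masnou, Novaga and Pozzetta [10] computed the extra perimeter needed to make the set connected. The welfare cost of connectivity on graphs is studied in [5]. We know of no earlier sharp trade-off between utility and boundary length for (1) or (2).

Our methods are closest to work on non-crossing networks. Routing parallel paths along a space-filling curve is an idea of Liebling et al. [16], developed in [6, 9]. The paper [16] also uses expanders to show that joining $n$ pairs of points in a square can require length $\Omega(n^{3/2})$. Our lower bound has to handle arbitrarily many points per agent, and partitions that ignore a constant fraction of them. For this we combine recursive planar bisection, in the spirit of Leighton [14], with a counting argument.

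### Notational conventions

We write $\mu(S)=\iint_Sf\,dA$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $R$. We put
$$\Lambda(n,h)=\sqrt n+\min\{n,h^{-2}\}/h .$$

A *contiguous partition* consists of nonempty, disjoint, connected open sets $R_1,\dots,R_n\subset\operatorname{int}R$ whose *border* $\Gamma=\operatorname{int}R\setminus\bigcup_iR_i$ has finite one-dimensional Hausdorff measure. This measure is the *length* of the partition. The partition is *polygonal* if $\Gamma$ lies in finitely many segments.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is subadditive, and $\omega(ts)\le t\,\omega(s)$ for $t\ge1$. A function $u$ *has modulus* $\omega$ if $|u(x)-u(y)|\le\omega(\|x-y\|)$. We call $u$ *smooth* if it is defined and differentiable on $\mathbb R^2$ and both $u$ and $\nabla u$ are 1-Lipschitz.

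## 2 Applications

The following models, adapted from [8], show where contiguity matters.

**Facility districting.** With $u_i(x)=-\|x-p_i\|$, problem (2) minimizes the largest workload of facilities located at the points $p_i$. The optimal boundaries are circular arcs, and a district can have several components. If each agent operates several branches and $-u_i$ is the distance to the nearest one, the same happens in (1).

**Fair division.** Suppose that $f$ is uniform and the $u_i$ are Gaussian densities. The optimal boundaries for (2) are conics, which may cut an agent's share into separate parcels.

**Equal-population districts.** When $f$ is a population density and $q_i=1/n$, problem (1) asks for the best districts of equal population. Here contiguity and short boundaries are usually requirements.

## 3 Contiguous sub-regions for (1) and (2)

We begin with the result being extended. A *fractional partition* is a family of nonnegative measurable functions $I_1,\dots,I_n$ that sum to one. Allowing fractional partitions does not change the optimal values of (1) and (2), which we denote by $\mathrm{OPT}$ and $t^*$ [8, Supplement B].

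**Theorem 1** ([8, Theorems 1 and 3, Supplement A]). *Each problem has an optimal fractional partition $I_1^*,\dots,I_n^*$ and a price vector $\lambda^*$ such that $fI_i^*$ vanishes almost everywhere outside the price cell $V_i$ defined below.*

- *For (1), $V_i=\{x\in R:u_i(x)-\lambda_i^*=\max_j(u_j(x)-\lambda_j^*)\}$, and $\iint_RfI_i^*\,dA=q_i$.*
- *For (2), assume that the $u_i$ are all positive almost everywhere or all negative almost everywhere. Then $\lambda^*>0$, $V_i=\{x\in R:\lambda_i^*u_i(x)=\max_j\lambda_j^*u_j(x)\}$, and $\iint_Rfu_iI_i^*\,dA=t^*$ for every $i$.*

Both of our extensions rest on the next lemma, which is proved in Section 4.

**Lemma 2.** *For each $h\in(0,1]$ there is a triangulation $T_1,\dots,T_m$ of $R$, with diameters at most $h$, that has the following property. Let $z^*$ be a nonnegative $n\times m$ matrix with column sums $\mu(T_j)$ and no zero row. Let $(a_{ij})$ be any real $n\times m$ matrix, and let $\eta>0$. Then there are a polygonal contiguous partition of length at most $C\Lambda(n,h)$ and a set $E$ with $\mu(E)\le\eta$ such that, for every $i$:*

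1. *each point of $R_i\setminus E$ lies in a triangle $T_j$ with $z^*_{ij}>0$;*
2. *$\sum_ja_{ij}\,\mu(R_i\cap T_j)$ differs from $\sum_ja_{ij}z^*_{ij}$ by at most $\eta$, and the two are equal if all $a_{ij}=1$.*

### 3.1 Sub-regions for (1)

**Theorem 3.** *For all $h\in(0,1]$ and $\eta>0$ there are a polygonal contiguous partition and a set $E$ with $\mu(E)\le\eta$ such that:*

- (a) *$\mu(R_i)=q_i$ for every $i$;*
- (b) *the length is at most $C\Lambda(n,h)$;*
- (c) *every point of $R_i\setminus E$ is within distance $h$ of $V_i$.*

*If the $u_i$ have modulus $\omega$, we may also require that*
$$\sum_iU_i\ \ge\ \mathrm{OPT}-2\omega(h)-\eta .$$
*In that case, every $x\in R$ within distance $h$ of both $R_i\setminus E$ and $R_j\setminus E$ satisfies*
$$|u_i(x)-u_j(x)-(\lambda_i^*-\lambda_j^*)|\le2\omega(2h).$$

*Proof.* Apply Lemma 2 with $z^*_{ij}=\iint_{T_j}fI_i^*\,dA$, with $a_{ij}=1$, and with a tolerance $\eta'\le\eta$. If $z^*_{ij}>0$, then $T_j$ meets $V_i$. This gives (a), (b) and (c).

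Put $\varphi=\max_j(u_j-\lambda_j^*)$ and $\Delta_i=\varphi-(u_i-\lambda_i^*)\ge0$. By Theorem 1, $\mathrm{OPT}=\iint_Rf\varphi\,dA+\sum_iq_i\lambda_i^*$. Hence any partition satisfying (a) has
$$\mathrm{OPT}-\sum_iU_i=\sum_i\iint_{R_i}f\Delta_i\,dA . \tag{3}$$
The function $\Delta_i$ vanishes on $V_i$ and has modulus $2\omega$. So the right side of (3) is at most $2\omega(h)+\eta'\max_i\|\Delta_i\|_\infty$, and we take $\eta'$ small.

Finally, a point $x$ as in the last assertion is within $2h$ of both $V_i$ and $V_j$. Thus $\Delta_i(x)$ and $\Delta_j(x)$ both lie in $[0,2\omega(2h)]$. Their difference is the quantity to be bounded. ∎

Two special cases admit better bounds. The proofs are in Section A of the supplement.

**Proposition 4.**

- (a) *If all $q_i=1/n$ and the $u_i$ have modulus $\omega$, then some feasible polygonal contiguous partition of length at most $C\sqrt n$ has $\sum_iU_i\ge\mathrm{OPT}-C\omega(n^{-1/2})$.*
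- (b) *If the $u_i$ are smooth and $f\le F$, then the partition in Theorem 3 can be chosen with $\sum_iU_i\ge\mathrm{OPT}-CFh^2-\eta$.*

*Remark 5.* Since $V_i$ is closed, (c) gives $\mu(R_i\setminus V_i)\to0$ as $h,\eta\to0$. When the price cells overlap only in null sets, the contiguous partitions therefore converge to the partition of [8]. No new prices have to be computed.

### 3.2 Sub-regions for (2)

**Theorem 6.** *Assume the sign condition of Theorem 1, and put $q_i^*=\iint_RfI_i^*\,dA$. For all $h\in(0,1]$ and $\eta>0$ there are a polygonal contiguous partition and a set $E$ with $\mu(E)\le\eta$ that satisfy (b) and (c) of Theorem 3, with the price cells of (2). We may also require the following.*

1. *If the $u_i$ have modulus $\omega$, then $U_i\ge t^*-\omega(h)q_i^*-\eta$ for every $i$.*
2. *If the $u_i$ never vanish and the functions $\log|u_i|$ have modulus $\omega$, then $|\log(U_i/t^*)|\le\omega(h)+\eta$ for every $i$. Moreover, every $x\in R$ within distance $h$ of both $R_i\setminus E$ and $R_j\setminus E$ satisfies*
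$$\left|\log\frac{u_i(x)}{u_j(x)}-\log\frac{\lambda_j^*}{\lambda_i^*}\right|\le2\omega(2h).$$

*Proof.* Put $z^*_{ij}=\iint_{T_j}fI_i^*\,dA$ and $a_{ij}=\min_{T_j}u_i$. No row of $z^*$ is zero, because $t^*\ne0$. Lemma 2, with a small tolerance $\eta'$, gives (b) and (c). It also shows that
$$A_i=\sum_ja_{ij}z^*_{ij}\qquad\text{and}\qquad A_i'=\sum_ja_{ij}\,\mu(R_i\cap T_j)$$
differ by at most $\eta'$.

In case 1, we have $U_i\ge A_i'$ and $A_i\ge t^*-\omega(h)q_i^*$, which proves the claim.

In case 2, the ratio $u_i/a_{ij}$ on $T_j$ lies in $[1,e^{\omega(h)}]$ for positive utilities, and in $[e^{-\omega(h)},1]$ for negative ones. Both $t^*/A_i$ and $U_i/A_i'$ are weighted averages of this ratio. Therefore
$$|\log(U_i/t^*)|\le\omega(h)+|\log(A_i'/A_i)|,$$
and the last term tends to zero with $\eta'$.

The function $\log\big(\lambda_i^*u_i/(\lambda_j^*u_j)\big)$ has modulus $2\omega$. It is nonnegative on one of $V_i,V_j$ and nonpositive on the other. A point $x$ as in the statement is within $2h$ of both cells, which gives the last assertion. ∎

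*Remark 7.* The utilities in Theorem 1 are exactly equal, whereas Theorem 6 makes them only approximately equal. Also, our constructions bound the length of the border but not the width of the corridors, and they do not place a prescribed point in each sub-region.

## 4 Constructing the sub-regions

We prove Lemma 2 in three steps. We arrange the triangles in a chain, reduce the number of agents who occupy more than one triangle, and give each such agent a lane along the chain.

### 4.1 A chain of triangles

**Lemma 8.** *For $h\in(0,1]$, the region $R$ has a triangulation $T_1,\dots,T_m$ with $m\le Ch^{-2}$ and diameters at most $h$, in which cyclically consecutive triangles share a side.*

*Proof.* We use the standard device of walking around a spanning tree; compare [1]. Fix a triangulation of $R$ and divide each triangle into $\lceil\operatorname{diam}(R)/h\rceil^2$ similar ones. The dual graph is connected because $\operatorname{int}R$ is connected. Choose a spanning tree of it.

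Subdivide every triangle barycentrically, and link its six parts in a cycle. An edge of the tree corresponds to a side $e$ shared by two triangles. In each of these two, delete the link between the two parts that border $e$. Then insert two links, one across each half of $e$. This merges two cycles into one. After all the tree edges have been processed, a single cycle remains. ∎

Each triangle now has an *entry side* and a different *exit side*. We call their common vertex its *pivot*.

### 4.2 Sparse allocations

**Lemma 9.** *Let $z^*$, $(a_{ij})$ and $\eta$ be as in Lemma 2. There is a nonnegative matrix $z$ with the same column sums as $z^*$, with support inside that of $z^*$, and with no zero row, such that at most $m$ rows have more than one positive entry. Moreover, $|\sum_ja_{ij}(z_{ij}-z^*_{ij})|\le\eta$ for all $i$, and this difference is zero if all $a_{ij}=1$.*

*Proof.* This is the usual basic-solution argument, as in [15]. Consider the nonnegative matrices supported inside the support of $z^*$ that have the same column sums and the same weighted row sums $\sum_ja_{ij}z_{ij}$. Choose one, $z$, with the fewest positive entries, and let $n'$ be its number of nonzero rows.

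If $z$ had more than $m+n'$ positive entries, the corresponding $m+n'$ homogeneous equations would have a nonzero solution on its support. Moving along that solution would remove a positive entry. So $z$ has at most $m+n'$ positive entries, and at most $m$ rows contain more than one.

If all $a_{ij}=1$, no row is zero. Otherwise, for each zero row $i$, choose $j$ with $z^*_{ij}>0$. Move a sufficiently small amount into position $(i,j)$ from a positive entry of column $j$. ∎

### 4.3 Lanes

**Lemma 10.** *Let $T_1,\dots,T_m$ be as in Lemma 8, let $z$ be as in Lemma 9, and let $\eta\in(0,1)$. There is a polygonal contiguous partition of length at most*
$$6mh\min\{n,2m\}+2h\sqrt{mn}$$
*such that the matrix $z'_{ij}=\mu(R_i\cap T_j)$ has the same row sums as $z$ and $\sum_{i,j}|z'_{ij}-z_{ij}|\le2\eta$.*

*Proof. Step 1: the target masses.* Let $\mathcal K$ consist of the rows with more than one positive entry, together with one row that is positive in column $j$ for each nonzero column $j$. Then $K=|\mathcal K|$ satisfies $1\le K\le\min\{n,2m\}$. Every other agent has a single positive entry, and we call that agent *local* to the corresponding triangle.

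Let $M_j=\sum_{i\in\mathcal K}z_{ij}$ and $M=\sum_jM_j$. Put $z'_{ij}=z_{ij}$ for local agents, and
$$z'_{ij}=(1-\eta)z_{ij}+\eta\,\frac{M_j}{M}\sum_lz_{il}\qquad(i\in\mathcal K).$$
The row and column sums are unchanged, and $\sum|z'_{ij}-z_{ij}|\le2\eta$. Also, $z'_{ij}>0$ for all $i\in\mathcal K$ whenever $\mu(T_j)>0$. We shall realize $z'$ exactly.

*Step 2: the local agents.* Suppose that $T_j=vv'v''$, with pivot $v$, has $n_j>0$ local agents. Their total mass lies strictly between $0$ and $\mu(T_j)$. By continuity, there is a point $w$ strictly inside the median from $v$ such that the triangle $wv'v''$ has exactly this mass.

Arrange these agents in at most $\lceil\sqrt{n_j}\rceil$ groups, each of at most $\lceil\sqrt{n_j}\rceil$ agents. Cut $wv'v''$ vertically according to the masses of the groups. Then cut each strip horizontally according to the masses of its agents. The pieces are convex. Since the widths of the strips sum to at most $h$, the cuts have total length at most $2h\sqrt{n_j}$.

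Replace $T_j$ in the chain by $vv'w$ and $vwv''$, both with pivot $v$. For $i\in\mathcal K$, divide $z'_{ij}$ between these two triangles in proportion to their masses. The new chain has at most $2m$ triangles. In each triangle $T$ of positive mass, the agents of $\mathcal K$ have positive targets that sum to $\mu(T)$.

*Step 3: the lanes.* Number the agents of $\mathcal K$ from $1$ to $K$. Divide every entry and exit side into $K$ equal *ports*, numbered from left to right for a traveller along the chain. Consider a triangle $T=vv'v''$ of the chain. Its pivot $v$ is on the traveller's left at both crossings, or on the right at both. By symmetry, suppose that the numbering starts at $v$ on both sides. Put
$$P(r,\theta)=v+r\big((1-\theta)(v'-v)+\theta(v''-v)\big),\qquad r,\theta\in[0,1].$$
For $1\le l<K$, $r\in(0,1)$ and a small $\theta_0>0$, let $\gamma_l(r)$ be the polygonal path through
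$$P(l/K,0),\quad P(r,\theta_0),\quad P(r,1-\theta_0),\quad P(l/K,1).$$
If $r_1<\dots<r_{K-1}$, the paths $\gamma_l(r_l)$ are disjoint. They cut $T$ into $K$ polygons, and the $l$th polygon joins entry port $l$ to exit port $l$. When $\mu(T)=0$, we take $r_l=l/K$.

Otherwise, let $y_1,\dots,y_K>0$ be the targets. Choose $\theta_0$ so small that the two wedges $\{\theta\le\theta_0\}$ and $\{\theta\ge1-\theta_0\}$ have total mass $d<\frac12\min_ly_l$. Let $S_l(r)$ be the mass of the part of $T$ between $v$ and $\gamma_l(r)$, and let
$$S(r)=\mu\{P(r',\theta):r'\le r,\ 0\le\theta\le1\}.$$
These functions are continuous, $S$ is nondecreasing with $S(0)=0$ and $S(1)=\mu(T)$, and $|S_l-S|\le d$. Hence there is $r_l\in(0,1)$ with $S_l(r_l)=y_1+\dots+y_l$. Furthermore,
$$S(r_{l+1})-S(r_l)\ge y_{l+1}-2d>0,$$
so $r_l<r_{l+1}$. The $l$th polygon thus has mass exactly $y_l$, and we give it to the $l$th agent of $\mathcal K$.

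*Step 4: connectivity and length.* Let $R_i$ be the interior of the union of agent $i$'s closed polygons. It is connected, because a local agent has one convex piece and consecutive polygons of a lane share a port.

The sides of the $T_j$ contribute at most $3mh$ to the length, and the segments from the points $w$ contribute at most $3mh$. The lanes contribute at most $2m(K-1)\cdot3h$. By Cauchy–Schwarz, the local cuts contribute at most $2h\sum_j\sqrt{n_j}\le2h\sqrt{mn}$. The total is at most $6mhK+2h\sqrt{mn}$. ∎

### 4.4 The algorithm

*Proof of Lemma 2.* Build the chain of Lemma 8. Replace $z^*$ by the sparse matrix $z$ of Lemma 9, and realize $z$ by Lemma 10, using a sufficiently small tolerance in both lemmas. Let $E$ be the union of the sets $R_i\cap T_j$ with $z_{ij}=0$. Then $\mu(E)\le\sum|z'_{ij}-z_{ij}|$, and both assertions follow. The length is at most $C\Lambda(n,h)$ because $m\le Ch^{-2}$. ∎

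*Remark 11.* Without contiguity, no lanes are needed. The matrix $z$ has at most $m+n$ positive entries, so cutting each triangle by the strip method of Step 2 realizes it with length $O(\sqrt n+1/h)$. A budget $L\ge C\sqrt n$ then gives a loss of $O(\omega(1/L))$ in (1).

## 5 Lower bounds

The *loss* of a partition is $\mathrm{OPT}-\sum_iU_i$ in problem (1). In problem (2) with positive utilities, it is $\log(t^*/\min_iU_i)$. Put
$$h_L=\min\{n/L,\ L^{-1/3}\},\qquad h_L^==\min\{n/L,\ n^{-1/2}\}.$$

**Theorem 12.** *Let $f$ be uniform on a square $Q\subset R$. There is $c>0$, depending only on $Q$, such that the following holds for all $n\ge2$, all $L\ge1$ and every modulus $\omega$. In each case below there is an instance in which every contiguous partition of length at most $L$ has at least the stated loss.*

- (a) *Problem (1), utilities with modulus $\omega$: loss $c\,\omega(h_L)$.*
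- (b) *Problem (1), equal masses, utilities with modulus $\omega$: loss $c\,\omega(h_L^=)$.*
- (c) *Problem (1), smooth utilities: loss $c\,h_L^2$.*
- (d) *Problem (2), positive utilities whose logarithms have modulus $\omega$, where $\omega(1)\le1$: loss $c\,\omega(h_L)$.*

The topological part of the argument is the following lemma, proved in Section B of the supplement.

**Lemma 13.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge2$, and let $m\ge8k$ be a power of two. There is a coloring $\chi:\{1,\dots,m\}\to\{1,\dots,k\}$, with class sizes $m_i$, such that:*

1. *$\sum_{i=1}^k(1/k-m_i/m)^+\le\sqrt{k/m}$.*
2. *Let $\gamma$ be a simple polygonal arc from $p_1$ to $p_m$ that visits the distinct points $p_1,\dots,p_m$ in order. Let $R_1,\dots,R_n$, with $n\ge k$, be disjoint connected open planar sets that cover every $p_s$ and all but $N<\infty$ points of $\gamma$. If $p_s\in R_{\chi(s)}$ for at least $7m/8$ indices $s$, then $N\ge c_0km$.*

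*Proof of Theorem 12.* Let $Q$ have side $\rho$, and use coordinates aligned with $Q$ with the origin at a corner. Put
$$c_1=\sin^4(\pi/256),\qquad\kappa=c_1/64,\qquad\delta=\kappa/8 .$$

*Step 1: the grid.* Let $h_*=h_L^=$ in case (b), and $h_*=h_L$ otherwise. For a small $\varepsilon\in(0,1]$ depending only on $\rho$, choose $h\in(\varepsilon h_*/2,\varepsilon h_*]$ such that $\rho/h$ is a power of two. Divide $Q$ into $m=\rho^2/h^2$ cells $Q_s$ of side $h$, numbered row by row in alternating directions. Put $k=\min\{n,\lfloor\delta^2m\rfloor\}$.

For small $\varepsilon$ we have $k\ge2$, and $k=n$ in case (b). In every case, $k/h\ge L\min\{\varepsilon^{-1},\delta^2\rho^2\varepsilon^{-3}/2\}$. We may therefore also assume that
$$L<\frac{c_0\rho^2k}{8h}. \tag{4}$$
Color the cells by Lemma 13.

*Step 2: a short border misassigns a fixed mass.* Take a contiguous partition of length at most $L$, and let $\mathcal M=\bigcup_s(Q_s\setminus R_{\chi(s)})$. We claim that $\mu(\mathcal M)\ge1/32$.

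Choose $\xi$ uniformly in $(0,h)^2$, and let $p_s$ be the lower left corner of $Q_s$ plus $\xi$. The arc $\gamma=p_1p_2\cdots p_m$ is simple and lies on the horizontal and vertical lines through the $p_s$. Almost surely, no $p_s$ belongs to $\Gamma$.

By Eilenberg's inequality [12, 2.10.25–26], the number of points of $\Gamma$ on a horizontal line, integrated over the height of the line, is at most $L$. The same holds for vertical lines. Hence $N=\#(\gamma\cap\Gamma)$ has expectation at most $2L/h$. The expected number of the $p_s$ in $\mathcal M$ is $m\,\mu(\mathcal M)$.

Suppose that $\mu(\mathcal M)<1/32$. By Markov's inequality, some $\xi$ gives $N\le8L/h$ and puts at most $m/8$ of the $p_s$ in $\mathcal M$. Lemma 13 then gives $8L/h\ge c_0k\rho^2/h^2$, contradicting (4).

*Step 3: the utilities.* In cases (a), (b) and (d), put $H=\omega(h)$ and define $g(x)=\omega(\operatorname{dist}(x,\partial Q_s))$ on $Q_s$. In case (c), put $H=h^2/100$ and define
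$$g(x)=H\sin^2(\pi x_1/h)\sin^2(\pi x_2/h).$$
Let $g_i$ equal $g$ on the cells of color $i$ and zero elsewhere, so that $g_i=0$ for $i>k$. The $g_i$ have modulus $\omega$ in the first construction and are smooth in the second.

In both constructions $0\le g\le H$. Also, $g\ge c_1H$ at points at least $h/256$ from the cell boundaries, and the remaining points have mass at most $1/64$. Put $b=\iint_Qfg\,dA\le H$. By Step 2, every contiguous partition of length at most $L$ satisfies
$$\sum_i\iint_{R_i}fg_i\,dA=b-\iint_{\mathcal M}fg\,dA\le b-\kappa H. \tag{5}$$

If $k=n$, put $q_i=1/n$. Otherwise, put $q_i=(1-\delta)/k$ for $i\le k$ and $q_i=\delta/(n-k)$ for $i>k$. Let $y_i=\min\{q_i,m_i/m\}$, where $m_i=0$ for $i>k$. Since $k\le\delta^2m$, Lemma 13 gives
$$\sigma:=\sum_iy_i\ge(1-\delta)^2\ge1-2\delta .$$

*Step 4: problem (1).* Take $u_i=g_i$. Give agent $i$ a constant fraction of the cells of color $i$, with total mass $y_i$, and distribute the rest so as to meet the constraints. This shows that $\mathrm{OPT}\ge b\sigma\ge b-2\delta H$. By (5), the loss is at least $3\kappa H/4$.

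*Step 5: problem (2).* Take $u_i=(1+g_i)/q_i$. Then $\log u_i$ has modulus $\omega$, and $b\le H\le1$. By (5),
$$\min_iU_i\le\sum_iq_iU_i\le1+b-\kappa H\le2 .$$
To bound $t^*$ from below, put $\beta=1/(1+b(1-\sigma))\le1$ and $\tau=\beta(1+b)$. Give agent $i$ a constant fraction of the cells of color $i$, with total mass $\beta y_i$. From what remains, give that agent a further mass $\tau(q_i-y_i)\ge0$. The total mass used is $\beta\sigma+\tau(1-\sigma)=1$, and every agent has utility at least $\tau$. Thus
$$t^*\ge\tau\ge(1+b)(1-2\delta b)\ge1+b-\kappa H/2 .$$
The loss is therefore at least $\log(1+\kappa H/4)\ge\kappa H/8$.

Since $h>\varepsilon h_*/2$, all four bounds follow. ∎

**Corollary 14.** *Let $n\ge2$ and $L\ge C\sqrt n$. For each instance, take the infimum of the loss over feasible contiguous partitions of length at most $L$. In each of the cases (a)–(d) of Theorem 12, the supremum of this quantity over all densities and instances has order*
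$$\omega(h_L),\qquad\omega(h_L^=),\qquad h_L^2,\qquad\omega(h_L),$$
*respectively. In case (c), the densities are restricted to $f\le F$, where $F\ge1/\operatorname{area}(Q)$ is fixed for some square $Q\subset R$, and the constants may depend on $F$ and $Q$.*

*Proof.* The lower bounds are Theorem 12. For the upper bounds, let $C_1\ge2$ be at least twice the constant in Lemma 2, and take $h=C_1h_L$. If $L\ge C_1^3\sqrt n$, then $h\le1$ and $\Lambda(n,h)\le2L/C_1$, so the length is at most $L$. Apply Theorem 3, Proposition 4(b) or Theorem 6, and let $\eta\to0$.

For equal masses, this suffices when $L\ge n^{3/2}$, since then $h_L^==h_L$. For smaller $L$, use Proposition 4(a). ∎

## 6 Applications revisited

**Facility districting.** The utilities are 1-Lipschitz and negative almost everywhere, with or without branches. Theorem 6 gives connected districts with boundary length at most $C\Lambda(n,h)$. The workload of agent $i$ exceeds the unconstrained min-max workload by at most $hq_i^*+\eta$.

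**Fair division.** The logarithms of Gaussian densities are $A$-Lipschitz on $R$ for some $A>0$. With a budget $L\ge C\sqrt n$, every agent can receive one connected parcel whose value is within a factor $\exp(CAh_L)$ of $t^*$.

**Equal-population districts.** For 1-Lipschitz utilities, boundary length $C\sqrt n$ already gives a loss of $O(n^{-1/2})$. By Theorem 12(b), raising the budget as far as $n^{3/2}$ improves the worst case by at most a constant factor. Beyond that point the worst-case loss falls like $n/L$.

## References

[1] E. M. Arkin, M. Held, J. S. B. Mitchell and S. S. Skiena. Hamiltonian triangulations for fast rendering. *The Visual Computer*, 12, 1996.

[2] B. Aronov, P. Carmi and M. J. Katz. Minimum-cost load-balancing partitions. *Algorithmica*, 54:318–336, 2009.

[3] F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

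[4] A. Beck. Constructing a fair border. *American Mathematical Monthly*, 94, 1987.

[5] X. Bei, A. Lam, X. Lu and W. Suksompong. Welfare loss in connected resource allocation. arXiv:2405.03467.

[6] S. Bereg, K. Fleszar, P. Kindermann, S. Pupyrev, J. Spoerhase and A. Wolff. Colored non-crossing Euclidean Steiner forest. arXiv:1509.05681.

[7] G. Carlier, A. Delalande and Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. *Foundations of Computational Mathematics*.

[8] J. G. Carlsson, E. Carlsson and R. Devulapalli. Shadow prices in territory division. Manuscript with online supplement, September 30, 2013.

[9] T. M. Chan, H.-F. Hoffmann, S. Kiazyk and A. Lubiw. Minimum length embedding of planar graphs at fixed vertex locations. In *Graph Drawing*, 2013.

[10] F. Dayrens, S. Masnou, M. Novaga and M. Pozzetta. Connected perimeter of planar sets. arXiv:1906.09814.

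[11] L. E. Dubins and E. H. Spanier. How to cut a cake fairly. *American Mathematical Monthly*, 68, 1961.

[12] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[13] T. P. Hill. Determining a fair border. *American Mathematical Monthly*, 90, 1983.

[14] F. T. Leighton. New lower bound techniques for VLSI. *Mathematical Systems Theory*, 17, 1984.

[15] J. K. Lenstra, D. B. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46, 1990.

[16] T. M. Liebling, F. Margot, D. Müller, A. Prodon and L. Stauffer. Disjoint paths in the plane. *ORSA Journal on Computing*, 7, 1995.

[17] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36:177–189, 1979.

# Supplement to "Shadow prices in contiguous territory division"

## A Proof of Proposition 4

### A.1 Equal masses

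Use Lemma 8 with $h=n^{-1/2}$, so that $m\le Cn$. Sweep the triangles in order, in each one rotating a segment about the pivot from the entry side to the exit side. The swept mass grows continuously from $0$ to $1$. Cutting when it first reaches $1/n,\dots,(n-1)/n$ produces a polygonal contiguous partition $P_1,\dots,P_n$ with equal masses. Its length is at most $(3m+n)h\le C\sqrt n$.

If $P_j$ meets $l_j$ triangles in positive area, then $\operatorname{diam}P_j\le l_jh$. Moreover, $\sum_jl_j\le m+n$.

The matrix $\big(n\iint_{P_j}fI_i^*\,dA\big)_{ij}$ is doubly stochastic. By Birkhoff's theorem, its support contains a permutation. So we can give each agent $i$ a different piece that meets $V_i$. By (3) and concavity, the loss is at most
$$\frac1n\sum_j2\omega(l_jh)\le2\omega\Big(\frac{(m+n)h}{n}\Big)\le C\omega(n^{-1/2}).\qquad∎$$

### A.2 Smooth utilities

We use an integrated second-difference estimate for convex functions; a related estimate appears in [7]. Place the origin in $R$. Each function
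$$\psi_i=u_i-\lambda_i^*+\|\cdot\|^2/2$$
is convex on $\mathbb R^2$. So is $\psi=\max_i\psi_i$, and $\Delta_i=\psi-\psi_i$.

Let $x\in R$ and $y\in V_i$ satisfy $\|x-y\|\le h$. Choose a subgradient $p$ of $\psi$ at $x$. The function $D(v)=\psi(x+v)-\psi(x)-p\cdot v$ is convex and nonnegative. Since
$$\psi_i(x)\ge2\psi_i(y)-\psi_i(2y-x)\ge2\psi(y)-\psi(2y-x),$$
we have
$$\Delta_i(x)\le D(2(y-x))-2D(y-x)\le D(2(y-x)).$$
The vector $2(y-x)$ lies in the convex hull of $\pm3he_1$ and $\pm3he_2$. Therefore
$$\Delta_i(x)\le\sum_{l=1}^2\big[\psi(x+3he_l)+\psi(x-3he_l)-2\psi(x)\big]. \tag{6}$$

The right side of (6) is nonnegative on $\mathbb R^2$ and does not depend on $i$. Integrate it over a fixed axis-parallel square containing $R$. Along each segment in direction $e_l$, the integral of the $l$th term telescopes to two integrals of first differences over intervals of length $3h$. Each of these is at most $Ch^2$ in absolute value, because $\psi$ is $C$-Lipschitz within distance $3$ of the square. The whole integral is thus at most $Ch^2$.

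By (3) and Theorem 3(c), the loss is at most $CFh^2+\mu(E)\max_i\sup_R\Delta_i$. The second term can be made smaller than $\eta$. ∎

## B Proof of Lemma 13

We use the weighted separator theorem of Lipton and Tarjan.

**Theorem 15** ([17, Corollary 3]). *Let a planar graph have $X$ vertices with nonnegative weights that sum to at most one. Its vertices can be partitioned into sets $A$, $B$ and $S$ such that no edge joins $A$ to $B$, each of $A$ and $B$ has weight at most $1/2$, and*
$$|S|\le\frac{2\sqrt{2X}}{1-\sqrt{2/3}}\le16\sqrt X .$$

Put $k_0=2^{14}\cdot464^2$ and $c_0=1/(2k_0)$.

If $k<k_0$, use the colors cyclically. Property 1 holds because $m_i\ge m/k-1$. In the setting of property 2, at least $m-1-m/4\ge m/2$ consecutive pairs $p_s,p_{s+1}$ lie in different sub-regions. There is an uncovered point of $\gamma$ between the members of each such pair. Hence $N\ge m/2\ge c_0km$.

From now on, assume that $k\ge k_0$.

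### B.1 Choosing the coloring

Let $\nu$ be the power of two in $(k/2^{13},k/2^{12}]$, and define $J$ by $2^J=m/\nu$. For words $w,w'\in\{0,1\}^J$, let $d(w,w')$ be $J$ minus the length of their longest common prefix. Call a sequence of words $w_1,\dots,w_m$ *slow* if every word occurs exactly $\nu$ times and
$$\sum_{s<m}d(w_s,w_{s+1})\le m .$$

There are at most $16^m$ slow sequences. Indeed, there are $2^J\le2^m$ choices for $w_1$, and at most $\binom{2m-1}{m-1}\le4^m$ choices for the list of distances. Given $w_s$ and the distance $d_s=d(w_s,w_{s+1})$, there are at most $2^{d_s}$ choices for $w_{s+1}$. These last choices contribute a factor of at most $2^m$.

Choose the colors $\chi(s)$ independently and uniformly. For a fixed slow sequence, call $s$ a *repeat* if some $s'<s$ has $w_{s'}=w_s$ and $\chi(s')=\chi(s)$. Given the earlier colors, $s$ is a repeat with probability at most $\nu/k\le2^{-12}$. Take a union bound over slow sequences and over sets of $m/2$ indices. The probability that some slow sequence has at least $m/2$ repeats is then at most
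$$16^m\cdot2^m\cdot(2^{-12})^{m/2}=2^{-m}.$$

The left side of property 1 equals $\frac12\sum_i|m_i/m-1/k|$, whose expectation is at most $\frac12\sqrt{k/m}$. So property 1 fails with probability at most $1/2$. We may therefore fix $\chi$ so that property 1 holds and
$$\text{every slow sequence has fewer than }m/2\text{ repeats.} \tag{7}$$

### B.2 A planar graph

Let $\gamma$, the $p_s$ and the $R_i$ be as in property 2. Call the $p_s$ *terminals*, and take them as the initial vertices of a plane graph. The covered part of $\gamma$ has at most $N+1$ components, which we call *intervals*. Each interval lies in a single $R_i$ and is relatively closed in it.

For each $R_i$ that meets $\gamma$, we connect its intervals one at a time. Start with one interval, and let $Z\subset R_i$ be the union of the intervals and arcs connected so far. Suppose that some interval in $R_i$ is not yet in $Z$. Take a simple polygonal path in $R_i$ from $Z$ to that interval, avoiding the finitely many existing vertices. Keep the portion that runs from the path's last point in $Z$ to its next point on $\gamma$. This arc ends on a new interval, and its interior avoids both $Z$ and $\gamma$. Add the arc and the new interval to $Z$, and declare the two ends of the arc to be vertices.

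At most $N$ arcs are added in total. Together with $\gamma$, they form a plane multigraph $G$ of maximum degree at most three, with
$$X\le m+2N \tag{8}$$
vertices. The vertices and edges lying in $R_i$ form a subgraph $G_i$, which is connected if it is nonempty.

### B.3 Recursive bisection

Let $W$ be a set of vertices that contains a positive even number of terminals. Apply Theorem 15 to the subgraph induced by $W$, with equal weights on the terminals and zero weight elsewhere. Distribute the separator between the two sides so that each side receives exactly half of the terminals. Every cut edge meets the separator, so at most $48\sqrt{|W|}$ edges are cut.

Apply this recursively to $G$ for $J$ levels. Every vertex receives a word in $\{0,1\}^J$. Let $w_s$ be the word of $p_s$, so that each word occurs at exactly $\nu$ terminals. By Cauchy–Schwarz, level $j$ cuts at most $48\sqrt{2^{j-1}X}$ edges. Let $e_j$ be the number of edges cut in the first $j$ levels. Summing geometric series gives
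$$e_j\le116\sqrt{2^jX},\qquad\sum_{j=1}^Je_j\le400\sqrt{2^JX}.$$

If the first $j$ letters of $w_s$ and $w_{s+1}$ do not all agree, then the part of $\gamma$ between $p_s$ and $p_{s+1}$ contains an edge cut in the first $j$ levels. These parts of $\gamma$ are edge-disjoint. Hence
$$\sum_{s<m}d(w_s,w_{s+1})\le\sum_{j=1}^Je_j\le400\sqrt{2^JX}.$$

Suppose that $\sqrt{2^JX}\le m/464$. Then the sequence $(w_s)$ is slow, and $e_J\le m/4$. By (7), more than $m/2$ indices are not repeats. More than $3m/8$ of these satisfy $p_s\in R_{\chi(s)}$, and their pairs $(w_s,\chi(s))$ are all different.

On the other hand, deleting the $e_J$ cut edges breaks $G_1,\dots,G_k$ into at most $k+e_J\le3m/8$ components in total. The word is constant on each component. So the terminals with $p_s\in R_{\chi(s)}$ give at most $3m/8$ different pairs, which is a contradiction.

It follows that
$$X>\frac{m^2}{464^2\,2^J}=\frac{m\nu}{464^2}>\frac{2km}{k_0}\ge2m .$$
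By (8), $2N\ge X-m>X/2>km/k_0$. Hence $N\ge c_0km$. ∎
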